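\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{notation*}{Notation}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\bqed}{\nopagebreak\mbox{}\hfill$\blacksquare$\smallskip}
\def\E{\mathbf{E}}
\def\pr{\mathbf{P}}
\def\R{\mathbb{R}}
\def\F{\bar F}
\def\M{\mathcal{M}}

\begin{document}

\title{The Blackout Distributions Attainable with Finite Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A storage unit of finite capacity recharges at a limited rate and is used against compound Poisson energy deficits. By rationing the unit, an operator can trade large blackouts for small ones. This paper determines how far that trade can go. A reliability standard is a curve that bounds, for every $x$, the expected unserved energy in excess of $x$. For every standard, bounded shock distribution, load and discount rate, we find the exact least capacity with which a causal policy can meet the standard, together with a policy that does so. This characterizes all attainable blackout distributions in the increasing convex order. Without discounting, the least capacity is the first zero of the solution of a nonlinear ruin equation. For shocks with a log-concave tail it equals an explicit integral up to one maximal shock, and this error bound is sharp. Standards on blackout frequencies, which convex costs cannot express, are settled to within two shocks under a monotonicity condition that always holds for shocks of fixed size. As a consequence, the capacities needed to suppress blackouts of different sizes add up, whatever policy is used.
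\end{abstract}

\begin{IEEEkeywords}
Storage, Reliability Standards, Blackout Distribution, Stochastic Dominance, Ruin Equation
\end{IEEEkeywords}

\section{Introduction}
Energy that is drawn from storage to cover one shock is not available for the next. An operator who covers every shock therefore prevents small blackouts and leaves the system exposed to large ones. ParandehGheibi, Roozbehani, Ozdaglar and Dahleh \cite{PROD} formulated this conflict as an optimal control problem. They proved that the myopic policy is optimal for a linear blackout cost, and derived the form of the optimal policy for strictly convex costs. They also asked which limits no storage policy can overcome, and how the choice of policy affects the probability of large blackouts. These questions were examined there by simulation. Behind both lies a single problem: which blackout distributions can be attained with a given amount of storage?

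We solve this problem in the order that the costs of \cite{PROD} induce, in which one distribution is better than another if it is better for every increasing convex cost. Suppose that shocks of size $W\le B$ arrive at rate $Q$ and that storage recharges at rate $r$. Require of the long-run blackout size $X$ that $\E[X-x]^+\le L(x)$ for all $x$, where $L$ is a given curve. Solve
\begin{equation}\label{ruin}
\frac rQ\,T(y)=\max_{0\le x\le B}\Big\{\int_0^B\pr(W>x+t)\,T(y-t)\,dt-L(x)\Big\},\qquad y\ge0,
\end{equation}
forward from $T=1$ on $(-\infty,0)$. We prove that the requirement can be met if and only if the capacity is at least the first zero of $T$. The maximizer in (\ref{ruin}) specifies a policy that meets it. The result involves no limit in the capacity, no assumption on the load, and no search over costs or multipliers. It has a counterpart for every discount rate.

Three further results follow. First, every monotone rationing rule is efficient, in the sense that its blackout distribution cannot be matched with less storage. Second, the least capacity is given by an explicit integral, up to an error that does not depend on the standard. Third, we treat requirements on the probabilities $\pr(X>x)$. In particular, the capacity needed to ensure $\pr(X>x_i)\le p_i$ at finitely many thresholds is
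\[
\sum_i\frac{1}{\gamma(x_i)}\ln\frac{p_{i-1}}{p_i}+O(1),\qquad p_0=1,
\]
where $\gamma(x)$ is the Lundberg exponent of the reduced shocks $[W-x]^+$, assumed positive at the thresholds.

Earlier analyses of storage mostly concern one or two reliability indices. Su and El Gamal \cite{SE} minimize expected backup generation and loss-of-load probability as separate problems. Koksal, Barry and Sel \cite{KBS} size a greedily operated battery for one overdraw probability by large deviations. Tradeoffs between two indices are known in order of magnitude \cite{BG,SK}. In particular, Onyeze et al.\ \cite{OSHB} show that a small variation in allocations changes stockouts from inverse linear to exponentially small in the capacity, with exponents that match up to constant factors. Sums of exponents over buffer layers appear in the analysis of given threshold policies \cite{KGC}, and rationing rules have long been used for reservoirs under the name of hedging \cite{DL}. The closest general framework is that of Haskell and Jain \cite{HJ}, who reduce Markov decision problems with stochastic dominance constraints to infinite-dimensional linear programs over occupation measures. We use that reduction. What is new is that, for storage, the feasible set has a least element that can be written down. Our one-shock lemma is related to comonotone risk sharing \cite{LM}, and (\ref{ruin}) with $L=0$ is the classical ruin equation \cite{AA}. The proof for frequency standards borrows ironing from \cite{My} and error feedback from quantization.

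Section \ref{sec:model} sets up the model and the standards, and Section \ref{sec:main} states the theorems. Section \ref{sec:ex} works out two examples and Section \ref{sec:conc} concludes. All proofs are in the Appendix.

\begin{notation*}
We write $[x]^+=\max\{0,x\}$, and $\E[Z]^+$ means $\E([Z]^+)$. The indicator of an event $A$ is $\mathbb I_A$. We use $\inf\emptyset=1/0=\infty$ and $1/\infty=0$.
\end{notation*}

\section{The Model}\label{sec:model}
We use the model of \cite{PROD}, written in terms of the \emph{deficit}, which is the capacity $\bar s$ minus the stored energy.

\subsection{Shocks}
\begin{assumption}
Shocks arrive at the times $t_1<t_2<\cdots$ of a Poisson process of rate $Q$. Their sizes $W_k$ are independent of these times and are independent copies of a variable $W\ge0$ with essential supremum $B\in(0,\infty)$.
\end{assumption}
We put
\[
\F(x)=\pr(W>x),\qquad V_x=[W-x]^+,\qquad m(x)=\E V_x .
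\]

\subsection{Storage}
Storage starts full and recharges at rate $r>0$. At the $k$-th shock the operator chooses the unserved energy, or \emph{blackout}, $X_k\in[0,W_k]$, and takes the rest from storage. The deficits just before and just after this shock are
\begin{equation}\label{dyn}
D_k=[Y_{k-1}-r(t_k-t_{k-1})]^+,\qquad Y_k=D_k+W_k-X_k,
\end{equation}
with $Y_0=t_0=0$. A \emph{policy} chooses $X_k$ from $(t_j,W_j)_{j\le k}$, possibly with randomization. It is \emph{feasible} for a capacity $\bar s<\infty$ if $Y_k\le\bar s$ almost surely for all $k$.

\subsection{Reliability Standards}
Fix a discount rate $\theta\ge0$. For a bounded measurable function $f$ of $(D,W,X)$, let $f_k=f(D_k,W_k,X_k)$ and
\[
\langle f\rangle=\frac\theta Q\,\E\sum_{k\ge1}e^{-\theta t_k}f_k\quad(\theta>0),\qquad
\langle f\rangle=\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\E f_k\quad(\theta=0).
\]
The cost of blackouts in \cite{PROD}, starting from full storage, is $(Q/\theta)\langle g(X)\rangle$.

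\begin{definition}
An \emph{energy standard} is a lower semicontinuous function $L:[0,B]\to[0,\infty]$ with $L(B)=0$. A policy \emph{meets} $L$ if $\langle[X-x]^+\rangle\le L(x)$ for all $x$.
\end{definition}
Thus $L(0)$ bounds the expected unserved energy, and $L(x)=\infty$ imposes nothing at $x$. If $L(x)=\E[X^\circ-x]^+$ for a benchmark $X^\circ\in[0,B]$, then meeting $L$ means that $\langle g(X)\rangle\le\E g(X^\circ)$ for all continuous nondecreasing convex $g$.

\begin{definition}
A \emph{frequency standard} is a nonincreasing right-continuous function $N:[0,B)\to[0,1]$. A policy \emph{meets} $N$ if $\langle\mathbb I_{\{X>x\}}\rangle\le N(x)$ for all $x$.
\end{definition}

\subsection{Problem Formulation}
Let $S(L)$ be the infimum of the capacities for which some feasible policy meets $L$. Define $S_{\rm f}(N)$ in the same way. Our problem is to find these two functions. The following policies will suffice for the first.

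\begin{definition}
A \emph{hedging rule} is a nondecreasing right-continuous function $\xi:[0,\infty)\to[0,B]$ that equals $B$ for large arguments. It acts by
\begin{equation}\label{rule}
Y=\min\{y\ge D:\ y+\xi(y)\ge D+W\},\qquad X=D+W-Y.
\end{equation}
\end{definition}
In words, storage is discharged until the unserved part of the shock is no more than the amount $\xi(y)$ tolerated at the current deficit $y$. The rule is feasible for $\bar s$ if $\xi(\bar s)=B$. The myopic policy has $\xi=0$ on $[0,\bar s)$. Hedging rules have the kernel form $X=\min\{W,\phi(s-W)\}$, with $s=\bar s-D$, that was found in \cite{PROD} for optimal policies.

\section{Main Results}\label{sec:main}
\subsection{Characterizations of the Attainable Distributions}
Let $\beta=Q/(Q+\theta)$ and $a=r/(Q+\theta)$. Let $A$ be exponential with mean $a$, independent of all other variables.

Let $\mathcal H$ be the set of convex nonincreasing functions on $\R$ that have slope $-1$ on $(-\infty,0)$ and vanish for large arguments. These are exactly the \emph{transforms} $H(y)=\E[D-y]^+$ of bounded variables $D\ge0$. Given $L$ and $H\in\mathcal H$, define
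\begin{equation}\label{K}
(KH)(y)=\max_{0\le x\le B}\big\{\E H(y-V_x)-L(x)\big\}.
\end{equation}
Put $(\M H)(y)=\beta\,\E(KH)(y+A)$ for $y\ge0$, and extend $\M H$ with slope $-1$ to $y<0$. Both operators map $\mathcal H$ into itself, preserve order, and are nonexpansive in the supremum norm. The least element of $\mathcal H$ is $H_0(y)=[-y]^+$. Hence $\M^nH_0$ increases to a limit $H_*$, which may be infinite.

\begin{theorem}\label{thm:exact}
For every $\theta\ge0$ and every energy standard $L$,
\[
S(L)=\inf\{y\ge0:\ H_*(y)=0\}.
\]
If this number is finite, let $\xi_*(y)$ be the largest maximizer in (\ref{K}) for $H=H_*$. Then:
\begin{itemize}
\item[(i)] $\xi_*$ is a hedging rule that is feasible for $S(L)$ and meets $L$.
\item[(ii)] Every policy that is feasible for some capacity and meets $L$ satisfies $\langle[D-y]^+\rangle\ge H_*(y)$ for all $y$. The rule $\xi_*$ attains equality for all $y$.
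\end{itemize}
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

Thus hedging rules do everything that arbitrary policies can do. The next theorem shows that none of them wastes capacity.

\begin{theorem}\label{thm:eff}
Let $\theta\ge0$, let $\xi$ be any hedging rule, and let $L_\xi(x)=\langle[X-x]^+\rangle$ under this rule. Then
\[
S(L_\xi)=\min\{y:\ \xi(y)=B\}.
\]
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

Without discounting, the iteration reduces to an initial value problem.

\begin{theorem}\label{thm:ruin}
Let $\theta=0$. Equation (\ref{ruin}), with $T=1$ on $(-\infty,0)$, has a unique locally bounded measurable solution, and
\[
S(L)=\inf\{y\ge0:\ T(y)=0\}.
\]
If $S(L)<\infty$, then $\xi_*(y)$ is the largest maximizer in (\ref{ruin}), and $T(y)$ is the stationary probability that $D>y$ under $\xi_*$.
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

\subsection{A Formula for the Required Capacity}
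In this subsection $\theta=0$, so that $a=r/Q$. For $x<B$, define the real number $\gamma(x)$ and the positive number $\kappa(x)$ by
\begin{equation}\label{gamma}
\int_0^B\F(x+t)e^{\gamma(x)t}\,dt=a,\qquad \kappa(x)=\frac{\gamma(x)}{a-m(x)},
\end{equation}
with $\kappa(x)=2/\E V_x^2$ if $m(x)=a$. The exponent $\gamma(x)$ has the sign of $a-m(x)$. It is continuous and strictly increasing, and tends to infinity as $x\uparrow B$. Put
\begin{equation}\label{I}
\pi(u)=\inf_{0\le x<B}\{\gamma(x)u+\kappa(x)L(x)\},\qquad I(L)=\int_0^1\frac{du}{[\pi(u)]^+}.
\end{equation}

\begin{theorem}\label{thm:formula}
Let $\theta=0$ and let $L$ be an energy standard.
\begin{itemize}
\item[(i)] If $\F$ is log-concave on $[0,B)$, then
\begin{equation}\label{oneshock}
S(L)\le I(L)\le S(L)+B.
\end{equation}
\item[(ii)] For any shock distribution, $S(L)\le I(L)\le S(L)+B+\Delta(\bar x)$. Here $\bar x\le B$ is any point such that $L=\infty$ on $(\bar x,B)$, and
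\[
\Delta(x)=\int_0^x(B-z)\min\{B,1/|\gamma(z)|\}\,d\gamma(z).
\]
The number $\Delta(x)$ is finite for $x<B$. So is $\Delta(B)$ if $\F(B-h)\ge\exp(-h^{-c})$ for some $c>0$ and all small $h>0$.
\end{itemize}
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

Part (i) covers the fixed and the uniform shocks simulated in \cite{PROD}. Its error bound is the same below, at and above the critical load $Q\E W=r$.

The theorem also identifies what storage cannot do. Whenever $\Delta(B)<\infty$ or $\F$ is log-concave, a standard can be met with some finite capacity if and only if
\[
L(x)>m(x)-r/Q\ \ \text{for all }x,\qquad\text{and}\qquad 1/\pi\ \text{is integrable at }0.
\]
The first condition, which is equivalent to $\pi(1)>0$, is an energy balance imposed by the recharge rate. The second limits how quickly large blackouts can become rare.

\subsection{Characterizations of Blackout Frequencies}
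Meeting a frequency standard $N$ implies meeting the energy standard $L_N(x)=\int_x^BN(z)\,dz$. The converse fails for a given policy. Under a monotonicity condition, it can be restored by changing the policy and adding room for two shocks.

\begin{theorem}\label{thm:freq}
Let $\theta\ge0$. If $N/\F$ is nonincreasing and at most one on $[0,B)$, then
\[
S(L_N)\le S_{\rm f}(N)\le S(L_N)+2B.
\]
The upper bound is achieved by a stationary randomized policy that fixes a cap on each blackout before seeing the shock.
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

For shocks of fixed size, $\F=1$ on $[0,B)$, so every frequency standard qualifies. Our last theorem needs no condition of this kind.

\begin{theorem}\label{thm:add}
Let $\theta=0$ and $0\le x_1<\dots<x_n<B$, with $Qm(x_1)<r$. For $1=p_0\ge p_1\ge\dots\ge p_n>0$, let $S(p)$ be the infimum of the capacities for which some feasible policy has $\langle\mathbb I_{\{X>x_i\}}\rangle\le p_i$ for all $i$. Then
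\[
\Big|S(p)-\sum_{i=1}^n\frac1{\gamma(x_i)}\ln\frac{p_{i-1}}{p_i}\Big|\le C,
\]
where $C$ does not depend on $p_1,\dots,p_n$.
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

This is a conservation law with an explicit exchange rate. Take two thresholds $x_1<x_2$. At a fixed capacity, letting blackouts above $x_1$ become $\lambda$ times more frequent allows those above $x_2$ to become $\lambda^{\gamma(x_2)/\gamma(x_1)-1}$ times rarer. Up to a bounded factor, this rate is achieved and no policy improves on it.

\section{Examples}\label{sec:ex}
Both examples have $\theta=0$.

\subsection{Sharpness of the Formula}
Let $W\equiv B$, $L(0)=B$, and $L=\infty$ on $(0,B)$. No storage is needed, so $S(L)=0$. With $\eta=B\gamma(0)$, (\ref{I}) gives
\[
I(L)=\frac B\eta\ln\frac{e^\eta-1}{\eta}.
\]
This tends to $B$ as $r/Q\to\infty$ and to $0$ as $r/Q\to0$. Hence neither side of (\ref{oneshock}) can be improved.

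\subsection{Blackout Statistics at the Critical Load}
Let $W\equiv1$ and $r=Q=1$. Require $\langle X\rangle\le\ell_0$ and $\langle[X-\frac12]^+\rangle\le\ell_1$. Here $\gamma(0)=0$, $\kappa(0)=2$, $\gamma:=\gamma(\frac12)\approx2.513$ and $\kappa(\frac12)=2\gamma$. So $\pi(u)=\min\{2\ell_0,\gamma(u+2\ell_1)\}$, and for $\gamma\ell_1\le\ell_0\le1$,
\[
I(L)=\frac1{2\ell_0}+\frac1\gamma\ln\frac{\ell_0}{\gamma\ell_1}-\frac1\gamma+\frac{\ell_1}{\ell_0}.
\]
For $\ell_0=0.05$ and $\ell_1=10^{-4},10^{-6},10^{-8}$, this equals $11.71$, $13.54$ and $15.37$. The exact least capacity is smaller by at most one.

For comparison, under the myopic policy the distribution function of $D$ on $[0,\bar s]$ is proportional to the renewal function of the uniform law on $[0,1]$. The renewal theorem then gives $\langle[X-\frac12]^+\rangle\sim1/(8\bar s)$. That policy needs a capacity of about $1250$ to reach $\ell_1=10^{-4}$.

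\section{Conclusions}\label{sec:conc}
We determined exactly which blackout distributions finite storage can attain in the increasing convex order, and showed that hedging rules attain them with no waste of capacity. Without discounting, the required capacity is the first zero of one equation and is within a bounded distance of an explicit integral. Two questions remain open. For random shock sizes, a general frequency curve that violates the condition of Theorem \ref{thm:freq} is covered only in the setting of Theorem \ref{thm:add}. Also, our argument uses the independence of each shock from the current deficit, so it does not cover correlated shocks.

\appendix

We first pass from policies to single random triples. Call $(D,W,X)$ \emph{balanced} if $D\ge0$ is bounded and independent of $W$, $0\le X\le W$, and $Y=D+W-X$ satisfies
\begin{equation}\label{bal}
\E[D-y]^+=\beta\,\E[Y-A-y]^+,\qquad y\ge0.
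\end{equation}

\begin{lemma}\label{lem:occ}
(i) Every policy feasible for $\bar s$ yields a balanced triple with $Y\le\bar s$ and $\E f\le\langle f\rangle$ for all continuous $f$.

(ii) Suppose that a policy draws $X$ from a fixed conditional law given $(D,W)$, and that $Y\le\bar s$ whenever $D\le\bar s$. Then there is a balanced triple with $D\le\bar s$ that follows this policy. It is unique in law, and $\E f=\langle f\rangle$ for all bounded measurable $f$.
\end{lemma}
\begin{proof}
(i) Let $\theta>0$. Since $\sum_k\E e^{-\theta t_k}=Q/\theta$, the functional $\langle\cdot\rangle$ is expectation under a probability law. Under this law $W$ is independent of $D$, because $W_k$ is independent of $(t_k,D_k)$. For $y\ge0$, (\ref{dyn}) gives
\[
\E\, e^{-\theta t_{k+1}}[D_{k+1}-y]^+=\beta\,\E\, e^{-\theta t_k}[Y_k-A-y]^+ .
\]
Summing over $k\ge1$ and using $D_1=0$ gives (\ref{bal}). For $\theta=0$, take a weak limit point of the averaged laws of $(D_k,W_k,X_k)$, $k\le n$. These laws live on a compact set. Independence and the constraints pass to the limit, and (\ref{bal}) holds before the limit with an error $O(1/n)$.

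(ii) Consider the Markov kernel on $[0,\bar s]$ that applies the policy to $D$ and then moves to $[Y-A]^+$ with probability $\beta$ and to $0$ otherwise. Condition (\ref{bal}) says that the law of $D$ is invariant for this kernel. From every state the kernel reaches $0$ with probability at least $e^{-\bar s/a}$. It therefore has a unique invariant law, to which it converges in total variation. For $\theta=0$ it is the transition kernel of $D_k$. For $\theta>0$ the law constructed in (i) is invariant for it.
\end{proof}

The next lemma solves the problem for one shock. It shows that $KH$ is the least transform of $Y$ that is compatible with $L$.

\begin{lemma}\label{lem:one}
Let $D$ be independent of $W$ and have transform $H\in\mathcal H$.

(i) For any $X\in[0,W]$, $x\in[0,B]$ and $y\in\R$,
\begin{equation}\label{key}
[Y-y]^++[X-x]^+\ge[D+V_x-y]^+.
\end{equation}

(ii) Under a hedging rule $\xi$, equality holds in (\ref{key}) if $y\ge0$ and $\xi(y^-)\le x\le\xi(y)$, where $\xi(0^-)=0$.

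(iii) The largest maximizer $\xi(y)$ in (\ref{K}) is a hedging rule. Under it, $\E[Y-y]^+=(KH)(y)$ for all $y\ge0$, and $\E[X-x]^+\le L(x)$ for all $x$.
\end{lemma}
\begin{proof}
(i) This follows from $Y+[X-x]^+\ge\max\{D,D+W-x\}=D+V_x$.

(ii) By (\ref{rule}), $X\le\xi(Y)$, and either $X=W$ or $X\ge\xi(Y^-)$. If $Y>y$, then $X=W$ or $X\ge x$. In both cases $Y+[X-x]^+=D+V_x$, which gives equality. If $Y\le y$, then $D\le y$, and the right side of (\ref{key}) is $[Y+X-x-y]^+$. For $Y=y$ this equals the left side. For $Y<y$ we have $X\le\xi(y^-)\le x$, and both sides vanish.

(iii) Put $J(x,y)=\E H(y-V_x)$. For $x<x'$, convexity of $H$ makes $J(x',y)-J(x,y)$ nondecreasing in $y$. Hence the largest maximizer is nondecreasing. Since $J-L$ is upper semicontinuous and $KH$ is continuous, $\xi(y^+)$ is a maximizer at $y$, so $\xi$ is right-continuous. For large $y$ we have $J(\cdot,y)=0$ and $\xi(y)=B$. Thus $\xi$ is a hedging rule.

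By (\ref{rule}), for $y\ge0$,
\[
\{Y>y\}=\{D>y\}\cup\{D+W>y+\xi(y)\}=\{D+V_{\xi(y)}>y\}.
\]
The convex function $z\mapsto J(\xi(y),z)-L(\xi(y))$ lies below $KH$ and touches it at $y$. Its right derivative there is $-\pr(D+V_{\xi(y)}>y)=-\pr(Y>y)$, which is therefore a subgradient of $KH$ at $y$. So $KH$ and $\E[Y-\cdot\,]^+$ have the same derivative almost everywhere on $[0,\infty)$. Both vanish for large arguments, so they agree on $[0,\infty)$.

Finally, every $x\in[0,B]$ lies in $[\xi(y^-),\xi(y)]$ for some $y\ge0$. By (ii) and (\ref{K}),
\[
\E[X-x]^+=J(x,y)-(KH)(y)\le L(x).\qedhere
\]
\end{proof}

{\bf Proof of Theorem \ref{thm:exact}}:
Suppose that a policy is feasible for $\bar s$ and meets $L$. Let $H$ be the transform of $D$ in the triple of Lemma \ref{lem:occ}(i). Taking expectations in (\ref{key}) gives $\E[Y-y]^+\ge(KH)(y)$, so (\ref{bal}) gives $H\ge\M H$. Since $H\ge H_0$, induction yields $H\ge H_*$. This proves the inequality in (ii). Since $H(\bar s)=0$, it also gives $H_*(\bar s)=0$.

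Conversely, suppose that $H_*$ has a zero. The functions $\M^nH_0$ are $1$-Lipschitz, so they converge uniformly. Hence $H_*\in\mathcal H$ and $H_*=\M H_*$. Let $s$ be the first zero of $H_*$. Then $\E(KH_*)(s+A)=0$, and $(KH_*)(s)=0$ by continuity. The choice $x=B$ attains this value, so $\xi_*(s)=B$ and $\xi_*$ is feasible for $s$.

Let $D$ have transform $H_*$, and apply $\xi_*$. By Lemma \ref{lem:one}(iii) and $H_*=\M H_*$, the resulting triple is balanced and has $\E[X-x]^+\le L(x)$. By Lemma \ref{lem:occ}(ii), $\xi_*$ meets $L$ and has $\langle[D-y]^+\rangle=H_*(y)$.
\bqed

{\bf Proof of Theorem \ref{thm:eff}}:
Let $s=\min\{y:\xi(y)=B\}$. Take the balanced triple of $\xi$, and let $H$ be the transform of $D$. By (\ref{bal}), $D$ and $Y$ have the same essential supremum $s'\le s$. If $s'<s$, then $\xi(s')<B$, and
\[
\pr(Y>s')\ge\pr\big(D+W>s'+\xi(s')\big)>0,
\]
which is a contradiction. So $s$ is the first zero of $H$.

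Form $K$ and $\M$ with $L=L_\xi$. Parts (i) and (ii) of Lemma \ref{lem:one} give $\E[Y-y]^+=(KH)(y)$ for $y\ge0$, so $H=\M H$. Hence $H_*\le H$, and $H_*=\M H_*$ as in the previous proof. Let $\delta=\sup(H-H_*)$. The difference $KH-KH_*$ is at most $\delta$ and vanishes on $[s,\infty)$. Thus $\delta\le\pr(A\le s)\,\delta$, so $H_*=H$. Theorem \ref{thm:exact} completes the proof.
\bqed

In the proofs of Theorems \ref{thm:ruin} and \ref{thm:formula}, $\theta=0$. Write (\ref{ruin}) as $aT=\Gamma T$.

\begin{lemma}\label{lem:comp}
Let $U_1,U_2$ be bounded measurable functions on $[-B,y_1]$ with $U_1\le U_2$ on $[-B,0)$. If $aU_1\le\Gamma U_1$ and $aU_2\ge\Gamma U_2$ on $[0,y_1]$, then $U_1\le U_2$ on $[0,y_1]$.
\end{lemma}
\begin{proof}
Since $0\le\F\le1$, we have $a[U_1(y)-U_2(y)]^+\le\int_0^y[U_1-U_2]^+$. Apply Gronwall's inequality.
\end{proof}

{\bf Proof of Theorem \ref{thm:ruin}}:
For functions that agree on the negative axis, $|\Gamma U_1-\Gamma U_2|(y)\le\int_0^y|U_1-U_2|$. Picard iteration therefore gives a unique solution $T$. The integrals in (\ref{ruin}) are locally Lipschitz in $y$, uniformly in $x$, so $T$ is continuous on $[0,\infty)$. Taking $x=B$ shows that $T\ge0$.

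The constant function $1$ satisfies $\Gamma1=aT(0)$. If $T(0)\ge1$, Lemma \ref{lem:comp} gives $T\ge1$. If $T(0)<1$, it gives $T\le1$, and a second application gives $T(\cdot+h)\le T$ for $h>0$. So $T$ is nonincreasing when $T(0)<1$.

For $H\in\mathcal H$,
\[
\E H(y-V_x)-H(y)=\int_0^B\F(x+t)\,(-H')(y-t)\,dt,
\]
so $KH-H=\Gamma(-H')$, with the same maximizers. Also, $\M H$ is the unique bounded solution $G$ of $aG'=G-KH$ on $[0,\infty)$. Hence $H=\M H$ if and only if the right derivative $H'$ equals $-T$.

If $S(L)<\infty$, this applies to $H_*$, and the claims follow from Theorem \ref{thm:exact}. Conversely, if $T$ has a zero, then $T$ is nonincreasing and $H(y)=\int_y^\infty T$ belongs to $\mathcal H$. Then $H=\M H$, so $H_*\le H$ and $S(L)<\infty$.
\bqed

For Theorem \ref{thm:formula} we need a family of smoothing kernels. For $x\ge0$ and $\gamma\in\R$, put
\[
\psi(x,\gamma)=\int_0^\infty\F(x+t)e^{\gamma t}\,dt,\qquad \chi(x,\gamma)=\int_x^\infty\psi(z,\gamma)\,dz .
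\]
Fubini's theorem gives
\begin{equation}\label{chi}
\chi=\int_0^\infty m(x+t)e^{\gamma t}\,dt=\int_0^\infty\F(x+t)\frac{e^{\gamma t}-1}{\gamma}\,dt,\qquad \psi=m+\gamma\chi,
\end{equation}
where the fraction is read as $t$ if $\gamma=0$. Thus $\kappa(x)=1/\chi(x,\gamma(x))$. Denoting partial derivatives by subscripts, we have $\psi_\gamma=\chi+\gamma\chi_\gamma>0$ for $x<B$, and $\psi_x=-\F-\gamma\psi$ at continuity points of $\F$. So $\gamma(\cdot)$ is locally Lipschitz on $[0,B)$, with $\gamma'=(\F+\gamma a)/\psi_\gamma$ almost everywhere. Let $\tau_x$ be a random variable with density
\[
w_x(t)=\kappa(x)\,\psi(x+t,\gamma(x)),\qquad 0\le t\le B-x.
\]

\begin{lemma}\label{lem:mono}
The variable $x+\Delta(x)+\tau_x$ is stochastically nondecreasing in $x\in[0,B)$. If $\F$ is log-concave, so is $x+\tau_x$.
\end{lemma}
\begin{proof}
Fix $s$, and write $z=s-\Delta(x)$ and $\gamma=\gamma(x)$. The function
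\[
G(x)=\pr(x+\Delta(x)+\tau_x>s)=\frac{\chi(\max\{x,z\},\gamma)}{\chi(x,\gamma)}
\]
is locally Lipschitz. It suffices to show that $G'\ge0$ almost everywhere on the set where $0<G<1$, that is, where $x<z<B$. Differentiating and dropping two nonnegative terms,
\[
(\ln G)'\ge\Delta'\,\frac{\psi(z,\gamma)}{\chi(z,\gamma)}-\gamma'\,\frac{\chi_\gamma(x,\gamma)}{\chi(x,\gamma)}.
\]
By the definition of $\Delta$, this is nonnegative provided that
\begin{equation}\label{prod}
\frac{\chi(z,\gamma)}{\psi(z,\gamma)}\cdot\frac{\chi_\gamma(x,\gamma)}{\chi(x,\gamma)}\le(B-x)\min\{B,1/|\gamma|\}.
\end{equation}
The first factor is at most $B-x$ because $\psi(\cdot,\gamma)$ is nonincreasing. The second is at most $B-x$ by (\ref{chi}). If $\gamma>0$, the first is at most $1/\gamma$, because $\psi\ge\gamma\chi$. If $\gamma<0$, the second is at most $1/|\gamma|$, because $\chi+\gamma\chi_\gamma>0$. This proves (\ref{prod}).

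Now let $\F$ be log-concave, so that $\F(x+s)\F(x+v)\ge\F(x)\F(x+s+v)$ for $s,v\ge0$. Integrate over $v\ge t$, multiply by $e^{\gamma(s+t)}$, and integrate over $s,t\ge0$. The result is $\psi\chi\ge\F\chi_\gamma$ at $(x,\gamma)$. Since $\psi(x,\gamma(x))=a$, almost everywhere
\[
\frac{d}{dx}\chi(x,\gamma(x))=-a+\chi_\gamma\frac{\F+\gamma a}{\chi+\gamma\chi_\gamma}=\frac{\F\chi_\gamma-\psi\chi}{\psi_\gamma}\le0.
\]
So $\kappa$ is nondecreasing. The density of $x+\tau_x$ at $z\ge x$ is $\kappa(x)\psi(z,\gamma(x))$. For $x<x'$, the density of $x'+\tau_{x'}$ is therefore at least as large on $[x',B]$, and it has no mass below $x'$. This gives the stochastic order.
\end{proof}

{\bf Proof of Theorem \ref{thm:formula}}:
Write $\pi_x(u)=\gamma(x)u+\kappa(x)L(x)$. If $L=\infty$ on $[0,B)$, then $S(L)=I(L)=0$. Otherwise $\pi$ is finite and concave on $(0,\infty)$, and its infimum is attained because $\gamma(x)\to\infty$. Note that
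\begin{equation}\label{pi1}
\pi_x(1)=\kappa(x)\big(a-m(x)+L(x)\big).
\end{equation}
If $\pi(1)\le0$, then $T(0)\ge1$ and $S(L)=\infty$. Also $[\pi(u)]^+=O(1-u)$, so $I(L)=\infty$. We may thus assume that $\pi(1)>0$. Then $T(0)<1$, and $\pi(u)\ge u\pi(1)>0$ on $(0,1]$.

\emph{Upper bound on $S(L)$.} Put $U=1$ on the negative axis, and define $U(y)$ for finite $y\in[0,I(L)]$ by
\[
\int_{U(y)}^1\frac{du}{\pi(u)}=y.
\]
Fix such a $y$, and $x<B$ with $L(x)<\infty$. The function $v(t)=U(y-t)$ satisfies $v'=\pi(v)\le\pi_x(v)$ for $0<t<y$, and $v'=0\le\pi_x(v)$ for $t>y$. By Gronwall's inequality,
\[
U(y-t)\le U(y)e^{\gamma(x)t}+\kappa(x)L(x)\frac{e^{\gamma(x)t}-1}{\gamma(x)}.
\]
Multiply by $\F(x+t)$ and integrate. By (\ref{gamma}) and (\ref{chi}), the right side becomes $aU(y)+L(x)$. Hence $\Gamma U\le aU$, and Lemma \ref{lem:comp} gives
\begin{equation}\label{TU}
T(y)\le U(y).
\end{equation}
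If $I(L)<\infty$, then $U(I(L))=0$, so $S(L)\le I(L)$.

\emph{Lower bound on $S(L)$.} Assume that $S=S(L)<\infty$. Let $D$ have tail $T$ and be independent of $\tau_x$. Put
\[
T_x(y)=\pr(D+\tau_x>y)=\int_0^{B-x}w_x(t)T(y-t)\,dt.
\]
We have $w_x(0)=\kappa(x)a$, $w_x(B-x)=0$, and $w_x'=-\gamma(x)w_x-\kappa(x)\F(x+\cdot)$ almost everywhere. So for $y>0$, by (\ref{ruin}),
\[
-T_x'(y)=\gamma(x)T_x(y)+\kappa(x)\Big(\int_0^B\F(x+t)T(y-t)\,dt-aT(y)\Big)\le\pi_x(T_x(y)).
\]
For $0<u<1$, let $q_x(u)=\min\{y:T_x(y)\le u\}$, which lies in $[0,S+B-x]$. Integrating the last inequality gives
\begin{equation}\label{quant}
\int_{u'}^u\frac{dv}{\pi_x(v)}\le q_x(u')-q_x(u),\qquad 0<u'<u<1.
\end{equation}

Let $\rho=0$ in case (i) and $\rho=\Delta$ in case (ii). By Lemma \ref{lem:mono}, $\hat q_x(u)=q_x(u)+x+\rho(x)$ is nondecreasing in $x$. Take $1>u_0>\dots>u_n>0$, and let $z_i$ attain the infimum in $\pi(u_i)$. Since $\gamma$ is strictly increasing, $z_0\le\dots\le z_n\le\bar x$, where $\bar x=B$ in case (i). By (\ref{quant}),
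\begin{align*}
\sum_{i=1}^n\int_{u_i}^{u_{i-1}}\frac{dv}{\pi_{z_i}(v)}
&\le\sum_{i=1}^n\big(\hat q_{z_i}(u_i)-\hat q_{z_i}(u_{i-1})\big)\\
&\le\sum_{i=1}^n\big(\hat q_{z_i}(u_i)-\hat q_{z_{i-1}}(u_{i-1})\big)
\le\hat q_{z_n}(u_n)\le S+B+\rho(\bar x).
\end{align*}
Refine the partition, keeping $u_0$, $u_n$ and $z_n$ fixed. The slopes $\gamma(z_i)$ stay bounded, so the left side tends to $\int_{u_n}^{u_0}dv/\pi(v)$. Letting $u_0\uparrow1$ and $u_n\downarrow0$ gives $I(L)\le S+B+\rho(\bar x)$.

\emph{Finiteness of $\Delta$.} This is clear for $x<B$. By Fubini's theorem,
\[
\Delta(B)=\int_0^B\int_{\gamma(0)}^{\gamma(x)}\min\{B,1/|v|\}\,dv\,dx,
\]
which is finite if $\ln\gamma(x)$ is integrable near $B$. For $h=B-x$ and $\gamma(x)>0$, (\ref{gamma}) gives $a\ge(h/4)\F(B-h/2)e^{\gamma(x)h/4}$. Under the stated condition, $\gamma(x)$ thus grows at most polynomially in $1/h$.
\bqed

The next lemma replaces an arbitrary sequence of blackouts by one that uses caps from a prescribed finite set.

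\begin{lemma}\label{lem:round}
Let $\mathcal Z\subset[0,B]$ be finite and contain $0$ and $B$. Let $g$ be convex, nondecreasing and linear between consecutive points of $\mathcal Z$, with $g(0)=0$. Given $X_k\in[0,W_k]$, put $R_0=0$, let $Z_k'$ be the smallest point of $\mathcal Z$ nearest to $R_{k-1}/2$, and set
\[
X_k'=\min\{W_k,Z_k'\},\qquad R_k=R_{k-1}+X_k-X_k'.
\]
Then $0\le R_k\le2B$ and $\sum_{j\le k}g(X_j')\le\sum_{j\le k}g(X_j)$ for all $k$.
\end{lemma}
\begin{proof}
Consider one step, from $R\in[0,2B]$ to $R'$, with cap $\zeta$ and blackouts $X$ and $X'$. Since $\zeta$ is nearest to $R/2$, every $z\in\mathcal Z$ satisfies
\begin{equation}\label{near}
z>\zeta\ \Rightarrow\ z\ge R-\zeta,\qquad z<\zeta\ \Rightarrow\ z\le R-\zeta.
\end{equation}
Taking $z=0$ and $z=B$ gives $0\le R-\zeta\le B$, the cases $\zeta=0$ and $\zeta=B$ being immediate. Since $-\zeta\le X-X'\le B-\zeta$, we get $R'\in[0,2B]$.

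Put $\Phi(R)=2g(R/2)$. We claim that
\begin{equation}\label{pot}
g(X')+\Phi(R')\le g(X)+\Phi(R).
\end{equation}
Suppose that $X>X'$, so that $X'=\zeta$. For $t>0$, no $z\in\mathcal Z$ satisfies $\zeta+t<z<(R+t)/2$, since (\ref{near}) would give $2z>R+t$. Hence $g'((R+t)/2)\le g'(\zeta+t)$ for almost all $t\in(0,X-X')$. Integrating gives (\ref{pot}).

Suppose that $X<X'$. In the same way, no $z\in\mathcal Z$ satisfies $(R-t)/2<z<\zeta-t$. Hence $g'((R-t)/2)\ge g'(\zeta-t)\ge g'(X'-t)$ for almost all $t\in(0,X'-X)$. Integrating again gives (\ref{pot}).

Summing (\ref{pot}) and using $\Phi\ge0=\Phi(0)$ completes the proof.
\end{proof}

{\bf Proof of Theorem \ref{thm:freq}}:
The lower bound follows from $[X-x]^+=\int_x^B\mathbb I_{\{X>z\}}dz$, with Fatou's lemma when $\theta=0$.

For the upper bound, assume that $S=S(L_N)<\infty$. Let $Z\in[0,B]$ be independent of $W$, with $\pr(Z>x)=N(x)/\F(x)$ for $x<B$. Then $\min\{W,Z\}$ has tail $N$ and transform $L_N$ on $[0,B]$.

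Let $\mathcal C$ be the set of laws of pairs $(D,Z')$ in $[0,S+2B]\times[0,B]$ such that, with $W$ independent of the pair, the triple $(D,W,\min\{W,Z'\})$ is balanced and has $Y\le S+2B$. The last condition means that $D+B-Z'\le S+2B$ almost surely. So $\mathcal C$ is convex and weakly compact.

The function $\nu(x)=\E\min\{W,x\}$ is an increasing homeomorphism from $[0,B]$ to $[0,\E W]$. Let $\mathcal F$ be the cone of continuous, nondecreasing, piecewise linear functions on $[0,\E W]$ that vanish at $0$. We show that for each $f\in\mathcal F$, some law in $\mathcal C$ satisfies
\begin{equation}\label{sep}
\E f(\nu(Z'))\le\E f(\nu(Z)).
\end{equation}

Let $\hat f$ be the greatest convex minorant of $f$. It belongs to $\mathcal F$ and agrees with $f$ at its own vertices, including the two endpoints. Let $\mathcal Z$ be the preimage of these vertices under $\nu$, and put $g(x)=\int_0^x\hat f'(\nu(z))\,dz$. Then $g$ satisfies the hypotheses of Lemma \ref{lem:round}. Since $\nu'=\F$ almost everywhere,
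\begin{equation}\label{gf}
\E g(\min\{W,x\})=\int_0^x\F(z)\hat f'(\nu(z))\,dz=\hat f(\nu(x)).
\end{equation}

Simulate the rule of Theorem \ref{thm:exact} for $L_N$, with blackouts $X_k$ and deficits $Y_k\le S$. Operate the real storage with the blackouts $X'_k$ of Lemma \ref{lem:round}. By (\ref{dyn}), $R_k\ge0$ and induction, its deficits satisfy $Y_k'\le Y_k+R_k\le S+2B$. The lemma also gives $\langle g(X')\rangle\le\langle g(X)\rangle$, using summation by parts when $\theta>0$.

The cap $Z_k'$ is fixed before $W_k$ is revealed. So the construction in Lemma \ref{lem:occ}(i), with $Z_k'$ as an extra coordinate, gives a law in $\mathcal C$ with $Z'\in\mathcal Z$. By (\ref{gf}), this law satisfies
\[
\E f(\nu(Z'))=\E\hat f(\nu(Z'))\le\langle g(X')\rangle\le\langle g(X)\rangle\le\E g(\min\{W,Z\})=\E\hat f(\nu(Z))\le\E f(\nu(Z)).
\]
This proves (\ref{sep}).

We now use the minimax theorem \cite{Fan}: if $\mathcal C$ is compact and convex, $\mathcal F$ is convex, and a real function on $\mathcal C\times\mathcal F$ is affine in each argument and continuous in the first, then $\min_{\mathcal C}\sup_{\mathcal F}=\sup_{\mathcal F}\min_{\mathcal C}$. It gives one law in $\mathcal C$ that satisfies (\ref{sep}) for all $f\in\mathcal F$. Under this law, $\pr(Z'>x)\le\pr(Z>x)$ for all $x$.

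Draw each cap from the conditional law of $Z'$ given the current deficit. On the null set of deficits where this law may violate $D+B-Z'\le S+2B$, use the cap $B$. This policy is feasible for $S+2B$. By Lemma \ref{lem:occ}(ii),
\[
\langle\mathbb I_{\{X>x\}}\rangle=\F(x)\pr(Z'>x)\le N(x).
\]
\bqed

{\bf Proof of Theorem \ref{thm:add}}:
Write $\gamma_i=\gamma(x_i)>0$ and $\kappa_i=\kappa(x_i)$. All constants below are independent of $p$.

\emph{Lower bound.} A policy that satisfies the constraints meets the energy standard with $L(x_i)=Bp_i$ and $L=\infty$ elsewhere on $[0,B)$. For this standard,
\[
I(L)\ge\sum_i\int_{p_i}^{p_{i-1}}\frac{du}{\gamma_iu+\kappa_iBp_i}\ge\sum_i\frac1{\gamma_i}\Big(\ln\frac{p_{i-1}}{p_i}-\ln\big(1+\kappa_iB/\gamma_i\big)\Big).
\]
Theorem \ref{thm:formula}(ii) gives $S(p)\ge I(L)-B-\Delta(x_n)$.

\emph{Upper bound.} Put $x_0=0$ and $x_{n+1}=B$. Let $N=p_i\F$ on $[x_i,x_{i+1})$, and now take $L=L_N$. By Theorem \ref{thm:freq}, $S(p)\le S(L)+2B$. We need two bounds on $\pi$.

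First, $L(x)\ge m(x)-m(x_1)$ for $x<x_1$. By (\ref{pi1}), $\pi_x(1)\ge\kappa(x)(a-m(x_1))$ for such $x$. For $x\ge x_1$ we have $\pi_x(1)\ge\gamma_1$. Hence $\pi(u)\ge u\pi(1)\ge c_1u$ on $(0,1]$, with $c_1>0$.

Second, $L(x)\ge\F(x_n)\,p_{i-1}(x_i-x)$ for $x\le x_i$. On $[0,x_n]$, $\gamma$ is Lipschitz and $\kappa$ is bounded away from zero. So there is $c_2\in(0,1]$ such that $\pi_x(u)\ge\gamma_iu$ whenever $x\le x_i$ and $0<u\le c_2p_{i-1}$. The same inequality holds for $x>x_i$ because $\gamma$ is increasing.

Use the second bound below $c_2p_{i-1}$ and the first above it, on each interval $[p_i,p_{i-1}]$. This gives
\[
y_1:=\int_{p_n}^1\frac{du}{\pi(u)}\le\sum_i\frac1{\gamma_i}\ln\frac{p_{i-1}}{p_i}+\frac n{c_1}\ln\frac1{c_2}.
\]
By (\ref{TU}) and monotonicity of $T$, we have $T\le p_n$ on $[y_1,\infty)$. At $y=y_1+B$, each integral in (\ref{ruin}) is then at most $p_nm(x)\le L(x)$. So $T(y_1+B)=0$, and $S(p)\le y_1+3B$.
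\bqed

\begin{thebibliography}{99}
\bibitem{PROD} A. ParandehGheibi, M. Roozbehani, A. Ozdaglar, and M. A. Dahleh, ``The reliability value of storage in a volatile environment,'' arXiv:1109.6505, 2011.
\bibitem{SE} H.-I. Su and A. El Gamal, ``Limits on the benefits of energy storage for renewable integration,'' arXiv:1109.3841, 2011.
\bibitem{KBS} C. E. Koksal, R. A. Barry, and A. Sel, ``A theory of probabilistic power provisioning for data centers with distributed energy storage,'' arXiv:2608.12993, 2026.
\bibitem{BG} R. A. Berry and R. G. Gallager, ``Communication over fading channels with delay constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{SK} R. Srivastava and C. E. Koksal, ``Basic performance limits and tradeoffs in energy-harvesting sensor nodes with finite data and energy storage,'' \emph{IEEE/ACM Trans. Netw.}, vol. 21, 2013.
\bibitem{OSHB} C. Onyeze, S. R. Sinclair, C. Hssaine, and S. Banerjee, ``Sequential fair allocation with replenishments: A little envy goes an exponentially long way,'' arXiv:2508.21753, 2025.
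\bibitem{KGC} V. G. Kulkarni, L. G\"un, and P. F. Chimento, ``Effective bandwidth vectors for multiclass traffic multiplexed in a partitioned buffer,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 13, 1995.
\bibitem{DL} A. J. Draper and J. R. Lund, ``Optimal hedging and carryover storage value,'' \emph{J. Water Resour. Plan. Manag.}, vol. 130, 2004.
\bibitem{HJ} W. B. Haskell and R. Jain, ``Stochastic dominance-constrained Markov decision processes,'' \emph{SIAM J. Control Optim.}, vol. 51, 2013; arXiv:1206.4568.
\bibitem{LM} M. Landsberger and I. Meilijson, ``Co-monotone allocations, Bickel--Lehmann dispersion and the Arrow--Pratt measure of risk aversion,'' \emph{Ann. Oper. Res.}, vol. 52, 1994.
\bibitem{AA} S. Asmussen and H. Albrecher, \emph{Ruin Probabilities}, 2nd ed. World Scientific, 2010.
\bibitem{My} R. B. Myerson, ``Optimal auction design,'' \emph{Math. Oper. Res.}, vol. 6, 1981.
\bibitem{Fan} K. Fan, ``Minimax theorems,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 39, 1953.
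\end{thebibliography}

\end{document}
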